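\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}[1]{\mathcal{L}(#1)}
\newcommand{\dtv}{d_{\text{TV}}}
\newcommand{\dint}{\mathrm{d}}

\begin{document}

\title{A short proof of the Lovas--R\'asonyi ergodic theorems for queues with dependent inter-arrival times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an initially empty, subcritical G/GI/1 queue. The service times are i.i.d., have an exponential moment and are independent of the stationary inter-arrival times, which satisfy a G\"artner--Ellis-type condition. Using Loynes' formula and a Chernoff bound, we prove that the law of the waiting time converges geometrically fast in total variation. If the inter-arrival times are ergodic, the same estimate and Birkhoff's theorem give a strong law of large numbers. This contains both main theorems of Lovas and R\'asonyi, improves their stretched exponential rates, and removes their density, boundedness and double exponential tail hypotheses. No Markov chain theory is used.
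\end{abstract}

\textbf{Keywords:} Single-server queue; Lindley recursion; Stationary input; Total variation; Chernoff bound; Strong law of large numbers

\section{Introduction}

In 1952, Lindley \cite{lindley} expressed the waiting time in a single-server queue through the maximum of a random walk. Ten years later, Loynes \cite{loynes} showed that stationary input suffices for this approach. The extension matters whenever arrivals are correlated, for example when they are the output of another queue. To apply steady-state results to such a system, one also needs to know how quickly the steady state is approached.

We study a queue with one server and unlimited waiting room, in which customers $n\in\N=\{0,1,\ldots\}$ are served in order of arrival. Customer $n$ needs $S_n$ units of service, and the next customer comes $Z_{n+1}$ time units after customer $n$. Throughout, $(S_n,Z_n)_{n\in\Z}$ is a strictly stationary sequence in $\R_+^2$. With $\xi_n:=S_n-Z_{n+1}$, the waiting times are
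\begin{equation}\label{eq:lindley}
W_0=0,\qquad W_{n+1}=(W_n+\xi_n)_+,\quad n\in\N.
\end{equation}

If the input is ergodic and $\E[S_0]<\E[Z_0]$, then $W_n$ eventually coincides with a stationary sequence; see Loynes \cite{loynes} and Gy\"orfi and Morvai \cite{gm}. This gives no rate. Lovas and R\'asonyi \cite{lr} obtained stretched exponential rates in total variation for a class of G/GI/1 queues, recalled in Theorem \ref{thm:old} below. They verify drift and minorization conditions and then invoke their general theory of Markov chains in random environments \cite{mcre}. Within that theory, Lovas \cite[Corollary 2.8]{lovas} later reached the rate $\exp(-cn^{1/2})$ under a uniform minorization condition. Lovas and Truquet \cite[Corollary 2.11]{lt} treated non-uniform minorization for strongly mixing environments.

The purpose of this note is to show that the queuing theorems need none of that theory. The waiting time $W_n$ is the largest of the sums $\xi_{n-1}+\ldots+\xi_{n-k}$ over $0\le k\le n$, and its stationary version is the supremum over all $k\ge0$. The two can differ only if a sum with more than $n$ terms is positive, which is exponentially unlikely. This one estimate gives the existence of the limit law and the rate, and it reduces the law of large numbers to Birkhoff's theorem.

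The ingredients are known. The stationary version is Loynes' construction. Summing Chernoff bounds over $k$ is the usual way to estimate its tail; see Chang \cite{chang} and Glynn and Whitt \cite{gw}. The closest earlier argument we know is in Section 6 of Mandjes, Norros and Glynn \cite{mng}. For storage processes under G\"artner--Ellis-type conditions, they outline why the Kolmogorov and $L^1$ distances between the distribution functions of the running and the all-time maximum decay exponentially. They identify the exponent when a sample-path large deviation principle holds. Their upper bound uses the same observation about long sums. Our contribution is to notice that it also controls total variation and time averages, and so gives a complete, elementary proof of the theorems of \cite{lr} in a stronger form.

We write $\law{X}$ for the distribution of $X$. As in \cite{lr}, the distance between Borel probabilities on $\R_+$ is normalized as
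\[
\dtv(\mu,\nu):=|\mu-\nu|(\R_+)=2\sup_{B}|\mu(B)-\nu(B)|,
\]
so that $\dtv(\law{X},\law{X'})\le 2\P(X\ne X')$. The next assumption and definition are also those of \cite{lr}.

\begin{assumption}\label{as:basic}
The inequality $\E[S_0]<\E[Z_0]$ holds, and $(S_n)_{n\in\N}$ is independent of $(Z_n)_{n\in\N}$.
\end{assumption}

\begin{definition}
A real random sequence $Y=(Y_n)_{n\in\N}$ satisfies a \emph{G\"artner--Ellis-type condition} if, on some interval $(-\eta,\eta)$ with $\eta>0$,
\[
\Gamma_Y(\alpha):=\lim_{k\to\infty}\frac1k\ln\E\left[e^{\alpha(Y_1+\ldots+Y_k)}\right]
\]
defines a finite, differentiable function of $\alpha$.
\end{definition}

Here are the two main results of \cite{lr}, combined into one statement.

\begin{theorem}[Lovas and R\'asonyi]\label{thm:old}
Let Assumption \ref{as:basic} hold. Suppose that $(S_n)_{n\in\N}$ is i.i.d.\ with density $f$ and $\E[e^{\beta_0S_0}]<\infty$ for some $\beta_0>0$, and that $(Z_n)_{n\in\N}$ is ergodic and satisfies a G\"artner--Ellis-type condition. Suppose also that either
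\begin{enumerate}
\item[(a)] $Z_0$ is bounded and $f$ has a positive lower bound on each compact subset of $\R_+$, or
\item[(b)] $f$ is nonincreasing and there are $C_1,\ldots,C_5>0$ such that, for $s,z\ge0$,
\[
\P(Z_0\ge z)\le C_1\exp(-C_2e^{C_3z}),\qquad f(s)\ge C_4e^{-C_5s}.
\]
\end{enumerate}
Then $\dtv(\law{W_n},\mu_*)\le c_1\exp(-c_2n^{c_3})$ for a probability $\mu_*$ on $\R_+$ and constants $c_1,c_2,c_3>0$, with $c_3=1/3$ in case (a). Moreover,
\begin{equation}\label{eq:lln}
\frac1n\sum_{j=1}^n\Phi(W_j)\to\int_{\R_+}\Phi\,\dint\mu_*
\end{equation}
in probability for every bounded measurable $\Phi:\R_+\to\R$.
\end{theorem}

We prove the following.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:basic} hold. Suppose that $(S_n)_{n\in\N}$ is i.i.d.\ with $\E[e^{\beta_0S_0}]<\infty$ for some $\beta_0>0$, and that $(Z_n)_{n\in\N}$ satisfies a G\"artner--Ellis-type condition. Then there are a probability $\mu_*$ on $\R_+$ and $c_1,c_2>0$ such that
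\begin{equation}\label{eq:rate}
\dtv(\law{W_n},\mu_*)\le c_1e^{-c_2n},\quad n\in\N.
\end{equation}
If $(Z_n)_{n\in\N}$ is also ergodic, then \eqref{eq:lln} holds almost surely for every measurable, $\mu_*$-integrable $\Phi:\R_+\to\R$.
\end{theorem}

\begin{remark}
{\rm Theorem \ref{thm:main} implies both cases of Theorem \ref{thm:old}, since $n\ge n^{1/3}$ on $\N$. It needs no density and neither (a) nor (b). In \cite{lr} these hypotheses provide a minorization with which to couple two copies of the queue. Here the two copies receive the same input and merge by themselves.}
\end{remark}

A small change in the proof allows both sequences to be dependent, and to depend on each other. This case lies outside the framework of \cite{lr}.

\begin{theorem}\label{thm:dep}
Suppose that $\E[S_0]<\E[Z_0]$, that $(S_n)_{n\in\N}$ satisfies a G\"artner--Ellis-type condition, and that $(Z_n)_{n\in\N}$ either satisfies such a condition or is i.i.d. Then \eqref{eq:rate} holds for some probability $\mu_*$ on $\R_+$ and $c_1,c_2>0$. If the joint sequence $(S_n,Z_n)_{n\in\Z}$ is also ergodic, then \eqref{eq:lln} holds almost surely for every measurable, $\mu_*$-integrable $\Phi:\R_+\to\R$.
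\end{theorem}

Section \ref{sec:past} compares $W_n$ with its stationary version, and Section \ref{sec:ind} completes the proof of Theorem \ref{thm:main}. Beyond elementary probability, we use only Birkhoff's theorem and its standard corollary characterizing ergodicity. Section \ref{sec:dep} proves Theorem \ref{thm:dep} and is not needed for Theorem \ref{thm:main}.

\section{Queues started in the infinite past}\label{sec:past}

Put $p_k:=\P(\xi_0+\ldots+\xi_{k-1}>0)$ for $k\ge1$.

\begin{lemma}\label{lem:loynes}
Suppose that
\begin{equation}\label{eq:pk}
\limsup_{k\to\infty}p_k^{1/k}<1.
\end{equation}
Then \eqref{eq:rate} holds for some probability $\mu_*$ on $\R_+$ and $c_1,c_2>0$. If $(S_n,Z_n)_{n\in\Z}$ is also ergodic, then \eqref{eq:lln} holds almost surely for every measurable, $\mu_*$-integrable $\Phi:\R_+\to\R$.
\end{lemma}

\begin{proof}
Choose $C>0$ and $\rho\in(0,1)$ with $p_k\le C\rho^k$ for all $k\ge1$. Let $X_{n,k}:=\xi_{n-1}+\ldots+\xi_{n-k}$, with $X_{n,0}:=0$. Since $X_{n,k}+\xi_n=X_{n+1,k+1}$, induction in \eqref{eq:lindley} gives
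\[
W_n=\max_{0\le k\le n}X_{n,k}.
\]
Following Loynes, define
\[
W_n':=\sup_{k\ge0}X_{n,k}\in[0,\infty].
\]
This is a fixed measurable function of the shifted input $(S_{n+i},Z_{n+i})_{i\in\Z}$. Hence $(W_n')$ is stationary, and it is ergodic if the input is. Let $\mu_*$ be the common law of the $W_n'$.

If $W_n'\ne W_n$, then $X_{n,k}>W_n\ge0$ for some $k>n$. By stationarity,
\begin{equation}\label{eq:key}
\P(W_n\ne W_n')\le\sum_{k>n}p_k\le\frac{C\rho^{n+1}}{1-\rho}.
\end{equation}
As $W_n$ is finite, $\mu_*(\{\infty\})\le\P(W_n\ne W_n')\to0$. Thus $\mu_*$ is a probability on $\R_+$, and \eqref{eq:rate} follows from \eqref{eq:key} because $\dtv(\law{W_n},\mu_*)\le2\P(W_n\ne W_n')$.

For ergodic input, Birkhoff's theorem gives $\frac1n\sum_{j=1}^n\Phi(W_j')\to\int\Phi\,\dint\mu_*$ almost surely. By \eqref{eq:key} and the Borel--Cantelli lemma, almost surely $W_j=W_j'$ for all but finitely many $j$. This proves \eqref{eq:lln}.
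\end{proof}

To check that the input is ergodic we use a textbook fact, whose proof we include.

\begin{lemma}\label{lem:erg}
If $(S_n)_{n\in\N}$ and $(Z_n)_{n\in\N}$ are independent, one of them is i.i.d.\ and the other is ergodic, then $(S_n,Z_n)_{n\in\Z}$ is ergodic.
\end{lemma}

\begin{proof}
A probability-preserving map $T$ is ergodic if and only if $\P(D\cap T^{-j}D')\to\P(D)\P(D')$ in the Ces\`aro sense for all $D,D'$ in a generating semi-algebra \cite[Theorem 1.17]{walters}. Let $T$ be the shift on the path space of $(S,Z)$. It suffices to take $D=A\cap B$ and $D'=A'\cap B'$, where $A,A'$ depend on finitely many $S_i$ and $B,B'$ on finitely many $Z_i$. By stationarity we may assume that all these indices are nonnegative. Then, for $j\ge0$,
\[
\P(D\cap T^{-j}D')=\P(A\cap T^{-j}A')\,\P(B\cap T^{-j}B').
\]
Say $S$ is the i.i.d.\ sequence. The first factor equals $\P(A)\P(A')$ for large $j$, and the second has Ces\`aro limit $\P(B)\P(B')$. So the product has Ces\`aro limit $\P(D)\P(D')$.
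\end{proof}

\section{Proof in the G/GI/1 case}\label{sec:ind}

It remains to verify \eqref{eq:pk}. The function $\lambda$ below is the one used for the drift condition in \cite{lr}. We read off the sign of $\lambda'(0)$ from Jensen's inequality, applied as in Section 3 of \cite{gm}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Jensen's inequality and stationarity give $\Gamma_Z(\alpha)\ge\alpha\E[Z_0]$ for small $\alpha>0$. Since $\Gamma_Z(0)=0$, we get $\Gamma_Z'(0)\ge\E[Z_0]>\E[S_0]$. The function
\[
\lambda(\beta):=\ln\E[e^{\beta S_0}]+\Gamma_Z(-\beta)
\]
is finite near $0$, with $\lambda(0)=0$ and $\lambda'(0)=\E[S_0]-\Gamma_Z'(0)<0$. Fix a small $\beta>0$ with $\lambda(\beta)<0$. By Markov's inequality and independence,
\[
p_k\le\E\left[e^{\beta(\xi_0+\ldots+\xi_{k-1})}\right]
=\left(\E[e^{\beta S_0}]\right)^k\,\E\left[e^{-\beta(Z_1+\ldots+Z_k)}\right].
\]
The $k$th root of the right-hand side tends to $e^{\lambda(\beta)}<1$. Thus \eqref{eq:pk} holds, and Lemmas \ref{lem:loynes} and \ref{lem:erg} give the theorem.
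\end{proof}

\begin{remark}
{\rm In case (a) of Theorem \ref{thm:old}, convergence is never faster than geometric. Indeed, let $Z_0\le M$ almost surely and put $q:=\P(M+1\le S_0\le M+2)>0$. With probability $q^{n+1}$, all of $S_{-1},\ldots,S_{n-1}$ lie in $[M+1,M+2]$. On this event $\xi_{-1},\ldots,\xi_{n-1}\in[1,M+2]$, so $W_n=X_{n,n}\le(M+2)n$ and $W_n'\ge X_{n,n+1}\ge W_n+1$. Since $W_n'\ge W_n$ everywhere,
\[
\dtv(\law{W_n},\mu_*)\ge\E\left[e^{-W_n}-e^{-W_n'}\right]\ge(1-e^{-1})\,q^{n+1}e^{-(M+2)n}.
\]}
\end{remark}

\section{Proof in the G/G/1 case}\label{sec:dep}

Here the Cauchy--Schwarz inequality takes the place of independence.

\begin{proof}[Proof of Theorem \ref{thm:dep}]
By Lemma \ref{lem:loynes}, it is enough to prove \eqref{eq:pk}. First let both sequences satisfy a G\"artner--Ellis-type condition. As before, $\Gamma_Z'(0)\ge\E[Z_0]$. Jensen's inequality also gives $\Gamma_S(\alpha)\ge\alpha\E[S_0]$ for $\alpha<0$ close to $0$, whence $\Gamma_S'(0)\le\E[S_0]$. Therefore $\Gamma_S(\beta)+\Gamma_Z(-\beta)<0$ for some small $\beta>0$. Now
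\[
p_k^2\le\left(\E\left[e^{\beta(\xi_0+\ldots+\xi_{k-1})/2}\right]\right)^2
\le\E\left[e^{\beta(S_0+\ldots+S_{k-1})}\right]\E\left[e^{-\beta(Z_1+\ldots+Z_k)}\right].
\]
The $k$th root of the right-hand side tends to $e^{\Gamma_S(\beta)+\Gamma_Z(-\beta)}<1$, which proves \eqref{eq:pk}.

If $(Z_n)_{n\in\N}$ is i.i.d., use monotone convergence to choose $M$ with $\E[\min(Z_0,M)]>\E[S_0]$. Replacing each $Z_n$ by $\min(Z_n,M)$ can only increase $p_k$. A bounded i.i.d.\ sequence satisfies a G\"artner--Ellis-type condition, so \eqref{eq:pk} follows from the first case.
\end{proof}

\end{document}
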